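# When entanglement helps empirical coordination over noisy channels with strictly causal encoding

Claude

*Autonomous unpublished manuscript*

**Résumé –** Nous étudions la coordination empirique de deux nœuds reliés par un canal classique sans mémoire, avec des alphabets finis, une source i.i.d. et un encodeur strictement causal. Nous caractérisons la région atteignable avec un état intriqué partagé, ainsi que les sources et les canaux pour lesquels elle dépasse la région classique. Un débit d'intrication asymptotiquement nul n'apporte aucun gain.

**Abstract –** We study empirical coordination of two nodes over a classical memoryless channel, with finite alphabets, an i.i.d. source and a strictly causal encoder, when common randomness is replaced by entanglement. We characterize the coordination region and determine exactly when it exceeds the classical one. If the channel has positive capacity and the decoder has at least two actions, this happens if and only if the source takes at least three values and some channel input has at least three possible outputs. We also show that a vanishing rate of entanglement never enlarges the region.

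## 1 Introduction

Devices that act together over a noisy link often prepare a shared resource in advance. Usually it is a random string, which makes codes easier to build. For *empirical coordination*, where the joint histogram of the actions must approach a target, this string does not change which targets can be reached [1].

We consider two nodes that coordinate a source, a channel input, a channel output and a reconstruction. For a strictly causal encoder, Cuff and Schieler [2] found the coordination region. Cervia, Luzzi, Le Treust and Bloch [3] gave a polar coding scheme for a binary auxiliary variable. Their scheme recycles the shared string, so that its rate vanishes. We ask two questions about this resource. If it is an entangled state, for which sources and channels does the region grow? Can its rate still vanish?

There are reasons to expect no gain. Entanglement does not increase the capacity of a classical channel [4]. Moreover, the encoder acts before seeing the current source symbol, so the nodes cannot simply play a nonlocal game with that symbol as a question.

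We answer both questions for all finite alphabets. There is no gain for a binary source, whatever the channel. There is none for a channel with at most two possible outputs per input, whatever the source. In every other nondegenerate case there is a gain, and it requires a positive rate of entanglement.

In related work, Le Treust [5] solved the same model with channel feedback. Natur and Pereg [6] studied empirical coordination of quantum states over noiseless links. Yao and Jafar [7] showed that entanglement can increase the capacity of a channel whose encoder sees the current state. It is known that Holevo information measures the cost of remote state preparation [8, 9, 10], and that it can be far below the classical information cost of particular tasks [11]. The closest comparison to our classification is [12], where information is measured by a guessing probability. There, two preparations give no quantum advantage, but three preparations and two measurements do. For Holevo information, we show that two measurements never give one.

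Our characterization of the region combines known techniques. The main contribution is the classification, which rests on Lieb's triple matrix inequality [13] and Frenkel's integral formula [14]. Unlike the scheme of [3], ours is not computationally efficient, and we do not determine the least sufficient rate of entanglement.

Section 2 describes the model and states the results. Section 3 presents the coding scheme, and Sections 4 to 7 contain the proofs.

## 2 Problem statement

### 2.1 Notation

We write $[a,b]$ for the integers from $a$ to $b$, $X^{1:n}=(X^1,\dots,X^n)$, and $X[\mathcal J]=(X^j)_{j\in\mathcal J}$. Alphabets are finite, quantum systems are finite-dimensional, and logarithms are natural. For distributions and for states, $\mathbb V$ is half the $1$-norm distance and $\mathbb D$ is the relative entropy. The positive part of a number or Hermitian matrix is $(\cdot)_+$. A measurement is a family of positive semidefinite matrices summing to the identity.

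The Holevo information of states $\rho_s$ with average $\sigma=\sum_sP_S(s)\rho_s$ is
$$\chi=\sum_sP_S(s)\,\mathbb D(\rho_s\|\sigma)=\min_{\sigma'}\sum_sP_S(s)\,\mathbb D(\rho_s\|\sigma').\tag{1}$$

We use the standard properties of quantum entropy [15] and the *steering property* [16]: if $\sigma=\sum_a\omega_a$ with $\omega_a\ge0$, then for any purification of $\sigma$ there is a measurement of the purifying system whose outcome $a$ leaves the unnormalized state $\omega_a$.

### 2.2 System model and main results

Node 1 observes an i.i.d. source $S^{1:n}$ with law $P_S$, which we take to be positive on $\mathcal S$. It sends $X^{1:n}$ over a memoryless channel $W=P_{Y|X}$. Node 2 receives $Y^{1:n}$ and chooses $\widehat S^{1:n}$. The possible outputs for input $x$ form the set $\mathcal Y_x=\{y:W(y|x)>0\}$.

In a *classical code*, $X^j=f_j(S^{1:j-1},C)$ and $\widehat S^{1:n}=g(Y^{1:n},C)$, where $C$ is common randomness.

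In an *entanglement-assisted code*, the nodes hold the parts $A$ and $B$ of a state $\psi$. This state is independent of the source and may have any finite dimension. At time $j$, Node 1 applies to $A$ a quantum instrument chosen according to $(S^{1:j-1},X^{1:j-1})$, and the outcome is $X^j$. At the end, Node 2 applies to $B$ a measurement chosen according to $Y^{1:n}$, and the outcome is $\widehat S^{1:n}$.

**Definition 1.** *Let $T_n$ be the empirical distribution of $(S^{1:n},X^{1:n},Y^{1:n},\widehat S^{1:n})$. A distribution $P$ is achievable if, for every $\varepsilon>0$, some sequence of codes satisfies $\mathbb P\{\mathbb V(T_n,P)>\varepsilon\}\to0$. The achievable distributions form the region $\mathcal C$ for classical codes and $\mathcal C_E$ for entanglement-assisted codes.*

Both regions are closed, and $\mathcal C\subseteq\mathcal C_E$.

**Theorem 2** (Classical region [2]; see also [3]). *The region $\mathcal C$ consists of the marginals of the distributions $P_SP_XP_{U|SX}WP_{\widehat S|UY}$, with $U$ finite, such that $I(U;S|X)\le I(X;Y)$. The size of $\mathcal U$ can be bounded in terms of the other alphabets.*

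Since $X$ can be appended to $U$, the last factor may also depend on $X$.

We replace $U$ by a quantum system $Q$. Let $\mathcal Q$ be the set of distributions
$$P(s,x,y,\hat s)=P_S(s)P_X(x)W(y|x)\operatorname{tr}[\rho_{s,x}M_{x,y}(\hat s)],\tag{2}$$
where the $\rho_{s,x}$ are states and the $M_{x,y}$ are measurements on $Q$, such that
$$I(Q;S|X):=\sum_xP_X(x)\chi_x\le I(X;Y).\tag{3}$$
Here $\chi_x$ is the Holevo information of $(\rho_{s,x})_s$. We denote the average of these states by $\sigma_x$.

**Theorem 3.** *The region $\mathcal C_E$ is the closure of $\mathcal Q$.*

Our main result is the following.

**Theorem 4.** *We have $\mathcal C_E\ne\mathcal C$ if and only if all of these conditions hold:*

1. *$|\mathcal S|\ge3$;*
2. *$|\mathcal Y_x|\ge3$ for some input $x$;*
3. *$W$ has positive capacity and $|\widehat{\mathcal S}|\ge2$.*

*When they hold, some distribution in $\mathcal Q\setminus\mathcal C$ is obtained with $Q$ a qubit.*

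**Remark 5.** Entanglement is therefore useless on the binary symmetric, binary erasure and Z channels, for every source and every target. Holevo's bound alone does not show this. Applied to (3), it gives only $I(S;\widehat S|X,Y)\le I(X;Y)$, which is the constraint with feedback [5].

**Example 6.** Let $S$ be uniform on $[1,3]$. Let $X$ be a bit and $Y=(X,L)$, where the noise $L$ is uniform on $[1,3]$. In the target, $X$ is uniform, and the bit $\widehat S$ equals $1$ with probability $1$ if $S=L$ and $1/4$ otherwise.

Take for $\rho_1,\rho_2,\rho_3$ the projectors onto three unit vectors of $\mathbb R^2$ at $120^\circ$, and use $M_l(1)=\rho_l$ when $L=l$. This gives the target, with $I(Q;S|X)=\log2=I(X;Y)$.

For a classical $U$, let $G$ be the set of $l$ such that $P_{\widehat S|UY}(1|U,(X,l))=1$. Then $S\in G$ almost surely and $\mathbb E|G|\le3/2$. Hence
$$H(S|U,X)\le\mathbb E\log|G|\le(\mathbb E|G|-1)\log2\le\tfrac12\log2 .$$
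Thus $I(U;S|X)\ge\log(3/\sqrt2)>\log2$, and the target is not in $\mathcal C$.

To measure the shared resource, we use the relative entropy of entanglement $E(\psi)=\min_\tau\mathbb D(\psi\|\tau)$, where $\tau$ ranges over separable states. It is at most $\log\dim B$, and adding common randomness does not increase it.

**Theorem 7.** *For every $P\notin\mathcal C$ there are $\varepsilon,c>0$ such that, for all large $n$, every entanglement-assisted code satisfies*
$$\mathbb P\{\mathbb V(T_n,P)\le\varepsilon\}\le\frac{E(\psi)+\log2}{cn}.$$
*In particular, codes with $E(\psi)=o(n)$ achieve exactly $\mathcal C$.*

Finally, the cardinality bound of Theorem 2 has no general analogue.

**Proposition 8.** *For some source and channel with $|\mathcal S|\le10$, $|\mathcal X|=3$, $|\mathcal Y|=15$ and $|\widehat{\mathcal S}|=2$, the set $\mathcal Q$ is not closed. For these, no bound on $\dim Q$ can be imposed in Theorem 3.*

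## 3 Entanglement-assisted coding scheme

Fix $P$ of the form (2) and a rate $R$ with $I(Q;S|X)<R<I(X;Y)$. Let $N=\lceil e^{nR}\rceil$. We use block Markov coding as in [2, 3, 17], with remote state preparation in place of compression.

**Channel code.** Choose codewords $\mathbf x(1),\dots,\mathbf x(N)$ of length $n$, with a common type tending to $P_X$ and maximal error probability tending to $0$ [18].

**State preparation.** Write $\rho_{\mathbf s,\mathbf x}=\bigotimes_j\rho_{s^j,x^j}$ and $\sigma_{\mathbf x}=\bigotimes_j\sigma_{x^j}$. Let $\Psi_{\mathbf x}$ consist of $N$ copies of a purification of $\sigma_{\mathbf x}$, with the purifying systems at Node 1. The next lemma is a form of the rejection sampling of [9].

**Lemma 9.** *Knowing $\mathbf s$ and a codeword $\mathbf x$, Node 1 can measure its part of $\Psi_{\mathbf x}$ and obtain an index $m\in[1,N]$ with the following property. The state $\tilde\rho_{\mathbf s,\mathbf x}$ of the $m$-th system of Node 2, averaged over $m$, satisfies*
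$$\mathbb E\,\mathbb V(\tilde\rho_{S^{1:n},\mathbf x},\rho_{S^{1:n},\mathbf x})\le\eta_n,$$
*where $\eta_n\to0$ does not depend on the codeword.*

*Proof.* Put $h_1=H(Q|X)$ and $h_2=H(Q|S,X)$, and choose $\delta>0$ with $h_1-h_2+2\delta<R$. Let $\Pi$ project onto the eigenvalues of $\sigma_{\mathbf x}$ that are at least $e^{-n(h_1+\delta)}$. Let $\Lambda$ project onto the eigenvalues of $\rho=\rho_{\mathbf s,\mathbf x}$ that are at most $e^{-n(h_2-\delta)}$. Then
$$\omega:=\Pi\Lambda\rho\Pi\le e^{-n(h_2-\delta)}\Pi\le K\sigma_{\mathbf x},\qquad K=e^{n(h_1-h_2+2\delta)}.$$

By Chebyshev's inequality, $\mathbb E\operatorname{tr}\rho\Lambda\to1$ and $\mathbb E\operatorname{tr}\rho\Pi=\operatorname{tr}\sigma_{\mathbf x}\Pi\to1$. The gentle measurement lemma gives
$$\|\rho-\omega\|_1\le2\sqrt{1-\operatorname{tr}\rho\Pi}+1-\operatorname{tr}\rho\Lambda,$$
so $\mathbb E\|\rho-\omega\|_1\to0$.

On each copy, Node 1 steers to $\omega/K$ (a success) or to $\sigma_{\mathbf x}-\omega/K$. It takes for $m$ the first success, or $1$ if there is none. After a success, the selected system is in the state $\omega/\operatorname{tr}\omega$. Therefore
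$$\mathbb V(\tilde\rho_{\mathbf s,\mathbf x},\rho)\le e^{-N\operatorname{tr}\omega/K}+\|\rho-\omega\|_1 .$$
The expectation of this bound depends only on the type of $\mathbf x$. It tends to $0$ because $N/K\to\infty$. ∎

**Encoding.** There are $k+1$ blocks of length $n$. For each block $i\in[1,k]$ and each codeword $\mathbf x$, the nodes share a separate state $\Psi_{\mathbf x}$. Set $m_0=1$. In block $i\in[1,k+1]$, Node 1 sends $\mathbf x_i=\mathbf x(m_{i-1})$. At the end of block $i\le k$, it applies Lemma 9 to $\mathbf x_i$ and the source block $S_i^{1:n}$, and obtains $m_i$. This encoder is strictly causal.

**Decoding.** Node 2 decodes $m_1,\dots,m_k$ from blocks $2,\dots,k+1$. For block $i\le k$, it uses these estimates to select the $m_i$-th system of $\Psi_{\mathbf x_i}$. It measures the $j$-th factor of this system with $M_{x_i^j,Y_i^j}$, and the outcome is $\widehat S_i^j$. Its actions in the last block are arbitrary.

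## 4 Proof of Theorem 3

**Achievability.** Let $P\in\mathcal Q$, and first suppose that (3) is strict. Fix $k$ with $1/(k+1)<\varepsilon$. All indices are decoded correctly with probability tending to $1$, so we may analyze a decoder that is given the true indices.

Condition on $m_{i-1}$. The source, the channel noise and the shared states of block $i$ are independent and have their original laws. By Lemma 9, the law of $(S_i^{1:n},Y_i^{1:n},\widehat S_i^{1:n})$ is within $\eta_n$ of $\prod_jP_{SY\widehat S|X=x_i^j}$. Hence the type of each of the first $k$ blocks tends to $P$ in probability. The last block changes the overall type by at most $1/(k+1)$. A total length not divisible by $k+1$ adds at most $k$ arbitrary symbols. Thus $P\in\mathcal C_E$.

If equality holds in (3) and $I(X;Y)>0$, replace $\rho_{s,x}$ by $(1-\delta)\rho_{s,x}+\delta\sigma_x$. By convexity, (3) becomes strict, and we let $\delta\to0$. If $I(X;Y)=0$, then $\rho_{s,x}=\sigma_x$ whenever $P_X(x)>0$, so $P\in\mathcal C$ with $U=X$. Since $\mathcal C_E$ is closed, it contains the closure of $\mathcal Q$.

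**Converse.** Take any code, and consider the state of $(S^{1:n},X^{1:n},Y^{1:n},B)$ just before Node 2 measures. The symbol $S^j$ is independent of $(S^{1:j-1},X^{1:j},B)$. Indeed, this holds when $X^j$ is produced, and later operations on $A$ do not change this marginal.

Let $Q^j=(Y^{1:j-1},Y^{j+1:n},B)$. Given $X^j$, the output $Y^j$ is independent of $(S^j,Q^j)$. The action $\widehat S^j$ results from a measurement of $Q^j$ determined by $j$ and $Y^j$. So, with $J$ uniform on $[1,n]$, the expected type $\mathbb ET_n$ has the form (2) with $Q=(J,Q^J)$. Moreover,
$$\begin{aligned}
nI(Q;S^J|X^J)&\overset{(a)}{=}\sum_jI(Q^j;S^j|X^j)\\
&\overset{(b)}{\le}\sum_jI(S^j;Y^{1:n}|S^{1:j-1},X^{1:j},B)\\
&\overset{(c)}{\le}I(S^{1:n},X^{1:n};Y^{1:n}|B)\\
&\overset{(d)}{\le}\sum_j\big(H(Y^j)-H(Y^j|X^j)\big)\le nI(X^J;Y^J).
\end{aligned}$$
Here $(a)$ holds because $S^J$ is independent of $(J,X^J)$. Step $(b)$ uses data processing and the independence of $S^j$ noted above, $(c)$ uses the chain rule and strong subadditivity, and $(d)$ uses the memoryless channel.

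Hence $\mathbb ET_n\in\mathcal Q$. Every achievable distribution is a limit of expected types, which proves the converse. ∎

## 5 Proof of Theorem 4

Consider states $(\rho_s)_{s\in\mathcal S}$ with average $\sigma$ and Holevo information $\chi$, together with finitely many measurements $M_y$. A *classical replacement* is a finite variable $U$, with kernels $P_{U|S}$ and $P_{\widehat S|UY}$, such that $I(U;S)\le\chi$ and
$$\sum_uP_{U|S}(u|s)P_{\widehat S|UY}(\hat s|u,y)=\operatorname{tr}[\rho_sM_y(\hat s)]\quad\text{for all }s,y,\hat s.$$
The measurements may be incompatible, so in general we cannot obtain $U$ by performing them jointly.

The proof has three steps:

**1.** A replacement exists when there are two measurements.

**2.** A replacement exists when there are two states.

**3.** Conditions 1–3 yield a target outside $\mathcal C$.

### 5.1 Two channel outputs

**Lemma 10.** *Let $\sigma$ be a positive definite state, and let $M,M'$ be two measurements. There is a distribution $\mu$ on pairs of outcomes with the following property. For every state $\rho$, the laws $\alpha(a)=\operatorname{tr}\rho M(a)$ and $\beta(b)=\operatorname{tr}\rho M'(b)$ have a coupling $\nu$ such that*
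$$\mathbb D(\nu\|\mu)\le\mathbb D(\rho\|\sigma).$$

The proof combines a trace inequality with variational formulas, as is done for uncertainty relations in [19, 20]. Trace bilinear forms were used for a different classical simulation in [21].

*Proof.* Lieb's inequality [13, Theorem 7] states that, for positive definite $F$ and $G$,
$$\operatorname{tr}e^{\log\sigma+\log F+\log G}\le\int_0^\infty\operatorname{tr}\big[F(\sigma^{-1}+t)^{-1}G(\sigma^{-1}+t)^{-1}\big]\,dt.\tag{4}$$
Define $\mu(a,b)$ as the right side evaluated at $F=M(a)$ and $G=M'(b)$. These numbers are nonnegative. Their sum is $\int_0^\infty\operatorname{tr}(\sigma^{-1}+t)^{-2}dt=\operatorname{tr}\sigma=1$.

For real functions $f,g$, take $F=\sum_ae^{f(a)}M(a)$ and $G=\sum_be^{g(b)}M'(b)$. Then
$$\begin{aligned}
\mathbb E_\alpha f+\mathbb E_\beta g
&\overset{(a)}{\le}\operatorname{tr}\rho(\log F+\log G)\\
&\overset{(b)}{\le}\mathbb D(\rho\|\sigma)+\log\operatorname{tr}e^{\log\sigma+\log F+\log G}\\
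&\overset{(c)}{\le}\mathbb D(\rho\|\sigma)+\log\sum_{a,b}\mu(a,b)e^{f(a)+g(b)},
\end{aligned}\tag{5}$$
where $(a)$ is the operator Jensen inequality for the logarithm, $(b)$ is the Gibbs variational principle, and $(c)$ is (4).

For a distribution $\nu$ on the support of $\mu$, put
$$\mathcal L(\nu;f,g)=\mathbb D(\nu\|\mu)+\mathbb E_\alpha f+\mathbb E_\beta g-\mathbb E_\nu[f(a)+g(b)].$$
By the classical Gibbs principle, (5) says that $\min_\nu\mathcal L(\nu;f,g)\le\mathbb D(\rho\|\sigma)$ for all $f,g$.

The function $\mathcal L$ is continuous and convex in $\nu$, which ranges over a simplex, and it is affine in $(f,g)$. The minimax theorem gives one $\nu$ with $\sup_{f,g}\mathcal L(\nu;f,g)\le\mathbb D(\rho\|\sigma)$. This supremum is finite only if $\nu$ has marginals $\alpha$ and $\beta$, and it then equals $\mathbb D(\nu\|\mu)$. ∎

To obtain a replacement, restrict the states and measurements to the support of $\sigma$. Let $P_{U|S=s}$ be the coupling $\nu_s$ given by the lemma for $\rho_s$. The decoder outputs the first or the second coordinate of $U$, according to $y$. Since $\mu$ does not depend on $s$,
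$$I(U;S)\le\sum_sP_S(s)\,\mathbb D(\nu_s\|\mu)\le\chi .$$

### 5.2 Two source letters

**Lemma 11.** *If $\mathcal S=\{0,1\}$, a classical replacement exists for any finite family of measurements.*

We take for $U$ the least upper bound of the measured experiments in Blackwell's order, a standard construction for two hypotheses. We then use Frenkel's formula [14], in the form given in [22]:
$$\mathbb D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big)\,d\gamma.\tag{6}$$
A related bound on the Holevo information of two states, in terms of their trace distance, appears in [14].

*Proof.* Let $\pi=P_S(1)$, and let $Z_y$ be the posterior probability of $S=1$ given the outcome of $M_y$. The function
$$c(t)=\max_y\mathbb E(Z_y-t)_+$$
is convex and has finitely many linear pieces. It equals $\pi-t$ for $t\le0$ and $0$ for $t\ge1$. Let $\mathbb P\{U=u\}$ be the jump of its slope at $u$. Then $0\le U\le1$, $\mathbb EU=\pi$ and $c(t)=\mathbb E(U-t)_+$. Couple $U$ with $S$ by setting $\mathbb P\{S=1|U\}=U$.

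For each $y$, the variables $Z_y$ and $U$ have the same mean, and $\mathbb E(Z_y-t)_+\le\mathbb E(U-t)_+$ for all $t$. By the Blackwell–Sherman–Stein theorem [23], they have a coupling with $\mathbb E[U|Z_y]=Z_y$.

Given $U$, the decoder draws $Z_y$ from this coupling. It then draws $\widehat S$ from the original law of the outcome given $Z_y$. The resulting $\widehat S$ has the correct marginal and determines $Z_y$. Also, $\mathbb P\{S=1|\widehat S\}=\mathbb E[U|Z_y]=Z_y$. So $(S,\widehat S)$ has the correct joint law.

It remains to bound $I(U;S)$. For real $a,b$, let $\ell(u)=a(1-u)/(1-\pi)+bu/\pi$. The function $\ell(u)_+$ is an affine function plus a nonnegative multiple of a single $(u-t)_+$. Therefore
$$\begin{aligned}
\sum_u\big(aP_{U|S}(u|0)+bP_{U|S}(u|1)\big)_+&=\mathbb E\,\ell(U)_+=\max_y\mathbb E\,\ell(Z_y)_+\\
&=\max_y\sum_{\hat s}\big(\operatorname{tr}[(a\rho_0+b\rho_1)M_y(\hat s)]\big)_+\\
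&\le\operatorname{tr}(a\rho_0+b\rho_1)_+ .
\end{aligned}$$
Both $\rho_s-\gamma\sigma$ and $\sigma-\gamma\rho_s$ have the form $a\rho_0+b\rho_1$. Comparing the classical and quantum integrands in (6) gives $\mathbb D(P_{U|S=s}\|P_U)\le\mathbb D(\rho_s\|\sigma)$. Averaging over $s$ gives $I(U;S)\le\chi$. ∎

**Necessity of the conditions.** Let $P\in\mathcal Q$. For a given $x$, only the measurements $M_{x,y}$ with $y\in\mathcal Y_x$ affect (2). If condition 1 or 2 fails, Lemma 11 or Lemma 10 gives a replacement for each $x$. The case of one state is trivial, and for one measurement we take $M'=M$. Together these replacements reproduce $P$, with
$$I(U;S|X)\le I(Q;S|X)\le I(X;Y),$$
so $P\in\mathcal C$.

If condition 3 fails, $\widehat S$ is independent of $S$ given $(X,Y)$, and $U=X$ works. In all these cases $\mathcal Q\subseteq\mathcal C$. Taking closures gives $\mathcal C_E=\mathcal C$.

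### 5.3 Three letters and three outputs

Assume conditions 1–3. Choose an input $x_0$ with distinct possible outputs $y_1,y_2,y_3$, and an input $x_1$ with $W(\cdot|x_1)\ne W(\cdot|x_0)$. Give two actions the numerical values $\pm1$, and any others the value $0$.

Since $|\mathcal S|\ge3$, there are two orthonormal functions of $S$ with mean zero. Equivalently, there are vectors $r_s\in\mathbb R^2$ with $\mathbb Er_S=0$ and $\mathbb E\,r_Sr_S^{\mathsf T}=I$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero, so that $\sum_lv_lv_l^{\mathsf T}=\frac32I$.

For small $t>0$, set
$$\Gamma(a,b)=\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad\rho_{s,x_0}=\frac{I+t\Gamma(r_s)}2,\qquad M_{x_0,y_l}(\pm1)=\frac{I\pm\Gamma(v_l)}2 .$$
Let all other states be $I/2$, and choose the other measurements arbitrarily. The resulting target satisfies
$$\mathbb E[\widehat S\,|\,S=s,X=x_0,Y=y_l]=t\,r_s\cdot v_l .\tag{7}$$
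The eigenvalues of $\rho_{s,x_0}$ are $(1\pm t|r_s|)/2$, and $\sigma_{x_0}=I/2$. Hence
$$\chi_{x_0}=\tfrac12t^2\,\mathbb E|r_S|^2+O(t^4)=t^2+O(t^4).\tag{8}$$

Now take any classical $U$ that reproduces (7), and condition on $X=x_0$. Define
$$z(u)=\tfrac23\sum_l\mathbb E[\widehat S|U=u,Y=y_l]\,v_l .$$
By (7), $\mathbb E[z(U)|S]=t\,r_S$. Every signed sum $\pm v_1\pm v_2\pm v_3$ has norm at most $2$, so $|z(u)|\le4/3$ by convexity.

The Gibbs principle, applied to $\mathbb D(P_{S|U=u}\|P_S)$ for each $u$, gives for small $\theta>0$
$$\begin{aligned}
I(U;S|X=x_0)&\ge\theta\,\mathbb E[r_S\cdot z(U)]-\max_{|z|\le4/3}\log\mathbb E\,e^{\theta r_S\cdot z}\\
&\ge2\theta t-\tfrac89\theta^2-O(\theta^3).
\end{aligned}$$
The error term does not depend on $U$. With $\theta=9t/8$, we obtain
$$I(U;S|X=x_0)\ge\tfrac98t^2-O(t^3).\tag{9}$$
For small $t$, this exceeds (8).

Finally, let $P_X(x_1)=p$ and $P_X(x_0)=1-p$. For small $t$, the continuous function $I(X;Y)-(1-p)\chi_{x_0}$ is negative at $p=0$ and positive at $p=1/2$. Choose $p$ between these values where it vanishes.

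Then (3) holds with equality, so the target lies in $\mathcal Q$. By (8) and (9), every classical representation has
$$I(U;S|X)>(1-p)\chi_{x_0}=I(X;Y).$$
The target is therefore outside $\mathcal C$. ∎

## 6 Proof of Theorem 7

We first strengthen the converse of Theorem 2, using a change of measure in the style of [24]. Conditioning on success can make $Y^j$ depend on the other outputs. We handle this by hiding a small random set of outputs and revealing the corresponding inputs.

**Lemma 12.** *For every $P\notin\mathcal C$ there are $\varepsilon,c>0$ such that, for all large $n$, every classical code satisfies $\mathbb P\{\mathbb V(T_n,P)\le\varepsilon\}\le e^{-cn}$.*

*Proof.* Suppose not. Then, along a sequence of lengths $n\to\infty$, there are deterministic codes and $\varepsilon_n\to0$ such that $\{\mathbb V(T_n,P)\le\varepsilon_n\}$ has probability $e^{-\Delta}$ with $\Delta=o(n)$.

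Let $\tilde P$ be the law conditioned on this event. All quantities below refer to $\tilde P$, and conditional divergences are averaged under it. We still have $X^j=f_j(S^{1:j-1})$ and $\widehat S^{1:n}=g(Y^{1:n})$. Moreover,
$$\mathbb D(\tilde P_{S^{1:n}}\|P_S^n)+\mathbb D\big(\tilde P_{Y^{1:n}|S^{1:n}}\|W^n(\cdot|X^{1:n})\big)=\Delta.\tag{10}$$

Choose positive integers $m=o(n)$ with $\Delta=o(m)$. Independently of everything else, draw a uniform $m$-element set $\mathcal J\subset[1,n]$ and a uniform $J\in\mathcal J$. Put
$$V=(Y[\mathcal J^c],X[\mathcal J]),\qquad U=(\mathcal J,J,S^{1:J-1},V).$$
Write $(S,X,Y,\widehat S)$ for the symbols at time $J$. Their law tends to $P$, and $X$ is a function of $U$.

*Factorization.* By (10), the chain rule and convexity,
$$\mathbb D(\tilde P_{SX}\|P_S\tilde P_X)\le\Delta/n.\tag{11}$$
For each fixed $\mathcal J$, the chain rule in (10) also gives
$$\mathbb D\Big(\tilde P_{Y[\mathcal J]|S^{1:n}V}\,\Big\|\prod_{j\in\mathcal J}W(\cdot|X^j)\Big)\le\Delta .$$
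The reference measure is a product, so superadditivity and convexity give $\mathbb D(\tilde P_{Y|SU}\|W(\cdot|X))\le\Delta/m$.

The reference measure also depends only on $V$, so $I(S^{1:n};Y[\mathcal J]|V)\le\Delta$. As $(Y^j,\widehat S^j)$ is a function of $(V,Y[\mathcal J])$,
$$\sum_{j\in\mathcal J}I(S^j;\widehat S^j|S^{1:j-1},V,Y^j)\le\sum_{j=1}^nI(S^j;Y[\mathcal J]\,|\,S^{1:j-1},V)\le\Delta .$$
Thus $I(S;\widehat S|U,Y)\le\Delta/m$. Adding the two bounds gives
$$\mathbb D\big(\tilde P_{SXUY\widehat S}\,\|\,\tilde P_{SXU}W\tilde P_{\widehat S|UY}\big)\le2\Delta/m\to0.\tag{12}$$

*Information constraint.* Given $J=j$, the set $\mathcal J\setminus\{j\}$ is a uniform $(m-1)$-element subset of $[1,n]\setminus\{j\}$. We can couple it to lie inside a uniform $m$-element set $\mathcal J'$ that is independent of $J$. Since $S^{1:j-1}$ determines $X^j$,
$$\begin{aligned}
nH(S|U)&\ge\sum_jH(S^j|S^{1:j-1},Y^{1:n},\mathcal J',X[\mathcal J'])\\
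&\ge H(S^{1:n})-I(S^{1:n};Y^{1:n})-m\log|\mathcal X|.
\end{aligned}$$
Cross-entropy is at least entropy, so (10) implies $H(S^{1:n})\ge nH(S)-\Delta$ and $H(Y^{1:n}|S^{1:n})\ge nH(Y|X)-\Delta$. Also, $H(Y^{1:n})\le nH(Y)$. Hence
$$I(U;S|X)\le H(S)-H(S|U)\le I(X;Y)+\frac{2\Delta+m\log|\mathcal X|}{n}.\tag{13}$$

*Passage to the limit.* Given $U$, draw a function $F:\mathcal Y\to\widehat{\mathcal S}$ with $F(y)\sim\tilde P_{\widehat S|UY}(\cdot|U,y)$, defining this kernel arbitrarily on null events. Then $I(F;S|X)\le I(U;S|X)$. The laws of $(S,X,F)$ lie in a fixed simplex, so a subsequence converges.

By (11), the limit has marginal $P_SP_X$. By (12) and Pinsker's inequality, drawing $Y$ through $W$ and setting $\widehat S=F(Y)$ gives $P$. By (13), the information constraint holds with auxiliary variable $F$. Theorem 2 then gives $P\in\mathcal C$, a contradiction. ∎

Now take an entanglement-assisted code with state $\psi$, and let $q=\mathbb P\{\mathbb V(T_n,P)\le\varepsilon\}$. Run the same operations on a separable state $\tau$ attaining $E(\psi)$.

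Since $\tau$ is a mixture of product states, the new code is a mixture of deterministic strictly causal codes. By Lemma 12, the same event now has probability $q'\le e^{-cn}$. Data processing gives
$$E(\psi)\ge q\log(1/q')-\log2\ge qcn-\log2 ,$$
which is the stated bound. ∎

## 7 Proof of Proposition 8

Consider correlations $p(a,b|v,w)$, with $v,w\in[1,5]$ and $a,b\in\{0,1\}$, obtained by local measurements on a finite-dimensional bipartite state. Such a correlation is *synchronous* if $a=b$ whenever $v=w$.

We use two facts from [25, Corollary 2.12 and Theorem 4.2]. First, every synchronous correlation has the form $\operatorname{tr}[\sigma e_{v,a}e_{w,b}]$, where the $(e_{v,a})_a$ are projective measurements commuting with a state $\sigma$. Second, the set of synchronous correlations is not closed. We transfer the second fact by steering, as Wright and Farkas [26] did for contextuality scenarios.

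Take synchronous correlations $p_k\to p$, with $p$ outside this set. Let $S=(V,Z)$ have law $P_S(v,a)=p(a|v)/5$, discarding letters of probability zero. Let $X$ be ternary and $Y=(X,L)$, with independent noise $L$ uniform on $[1,5]$.

For large $k$, use the representation of $p_k$ to define $\rho_{(v,a),x}=\sigma e_{v,a}/p_k(a|v)$. When $L=w$, measure with $(e_{w,b})_b$. By (1),
$$I(Q;S|X)\le h_k:=-\mathbb E\log p_k(Z|V)\longrightarrow H(Z|V)\le\log2 .$$
Choosing $P_X$ with entropy $h_k$ gives a point of $\mathcal Q$. A subsequence of these points converges to a distribution $P$ with
$$I(X;Y)=H(Z|V),\qquad P\big(\widehat S=b\,|\,S=(v,a),X=x,L=w\big)=\frac{p(a,b|v,w)}{p(a|v)}.$$

Suppose that $P\in\mathcal Q$. By (3), some $x$ of positive probability has $\chi_x\le H(Z|V)$. Condition on it. When $V=v$, the measurement for $L=v$ reveals $Z$, so $I(Q;Z|V)=H(Z|V)$. The chain rule then forces $I(Q;V)=0$.

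Thus $\sum_ap(a|v)\rho_{(v,a),x}$ does not depend on $v$. Steering a purification of this state realizes $p$ in finite dimension, a contradiction. So $\mathcal Q$ is not closed. The part of $\mathcal Q$ with $\dim Q\le d$ is compact, so its closure misses $P$ for every $d$. ∎
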